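# The Memory Needed to Learn TF-IDF Classifiers from a Text Stream

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much memory a one-pass system needs to reproduce a linear classifier trained in batch on cosine-normalized TF-IDF vectors. The stream may come in any order, and each new document changes the vectors of the earlier ones.

Suppose that documents have at most $L\ge4$ distinct words, that at least a fraction $p$ of them is labelled, and that the regularization parameter $\lambda$ is fixed. For small $\epsilon$, recovering the batch weight vector within $\epsilon$, or only its decisions of margin $\epsilon$, takes
$$(L/p)^{\Theta(\epsilon^{-\kappa})}$$
registers of logarithmic size in the worst case. This number does not grow with the stream or the vocabulary. The exponent is $\kappa=1/2$ for centroids and logistic regression, $\kappa=1$ for the squared-hinge SVM, and $\kappa=2$ for the hinge SVM. The lower bounds use term counts up to $\epsilon^{-5}\ln(L/p)$, and those for SVMs assume $\lambda\le1/200$.

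We also prove a dichotomy for positive, class-based weighting schemes satisfying a continuity condition, on labelled two-class streams with fixed class proportions and bounded document length. One explicit property of the scheme decides whether a constant number of registers suffices at every accuracy, or $\Omega(\sqrt n)$ bits are needed at some fixed accuracy for infinitely many stream lengths $n$.

## 1. INTRODUCTION

Text classifiers are commonly trained in two stages. Document frequencies are computed over the corpus, and a linear model is then fitted to the normalized TF-IDF vectors. On a stream the stages cannot be separated. Every arrival changes the weights, and there may be too many words to count.

Ñanculef et al. (2016) asked whether this pipeline can be replaced by an online system with constant memory and processing time. Their *clashing* method combines hashed TF-IDF with class centroids, and in their experiments it competes with a periodically retrained SVM. They also asked which other weighting schemes admit such a treatment. This paper studies both questions for worst-case streams.

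*1.1. Context of this Research*

*1.1.1. Text Representation*

Baena-García et al. (2011) and Ñanculef et al. (2016) estimate IDF with count-min sketches. The TF-IDF guarantee of the latter (their Proposition 1) requires a dimension of order $\|\mathbf f\|^4$, where $\|\mathbf f\|$ is the sum of all document frequencies. Since $\|\mathbf f\|$ is at least the length of the stream, that guarantee does not give bounded memory.

The difficulty comes from rare words. A regularized classifier gives them almost no weight, but they can dominate the norm of a document. Through normalization they therefore determine the coordinates of the frequent words.

*1.1.2. Learning from Streams*

When feature vectors are known on arrival, a regularized classifier can be learned from a uniform sample of size polynomial in $1/\epsilon$ (Shalev-Shwartz et al., 2007). Andoni et al. (2020) refine this for SVMs and prove polynomial lower bounds. These results do not cover TF-IDF. By the time a document is sampled, most occurrences of its words may already have passed.

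*1.2. Novelty and Contributions*

We approximate the batch classifier directly, without computing the vector of each incoming document.

- For any convex loss and fixed $\lambda$, we learn the batch TF-IDF classifier with a number of registers independent of the stream length and the vocabulary (Theorem 2).
- We prove lower bounds that match up to the constant in the exponent, under the restrictions given in the abstract (Theorem 3). The cost is exponential in a power of $1/\epsilon$, and the power depends on the loss.
- Among regular class-based weighting schemes, we characterize those that admit constant memory on documents of bounded length (Theorem 4).

| Classifier | Loss $\ell(\xi)$ | Registers |
|---|---|---|
| Centroid (Rocchio) | $-\xi$ | $(L/p)^{\Theta(1/\sqrt\epsilon)}$ |
| Logistic regression | $\ln(1+e^{-\xi})$ | $(L/p)^{\Theta(1/\sqrt\epsilon)}$ |
| Squared-hinge SVM | $(1-\xi)_+^2$ | $(L/p)^{\Theta(1/\epsilon)}$ |
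| Hinge SVM | $(1-\xi)_+$ | $(L/p)^{\Theta(1/\epsilon^2)}$ |

Table 1: One-pass memory for fixed $\lambda$, under the hypotheses of Theorems 2 and 3.

The exponents have a common origin. With $(L/p)^{O(1/\delta)}$ registers, the weights in a random document can be estimated with relative error about $\delta$. The average effect of the error in one word can be removed. The joint effect of two words cannot. A smooth loss is therefore left with error $\delta^2$. The squared hinge suffers error $\delta$, and the hinge amplifies it to $\sqrt\delta$.

*1.3. Practical Implications of this Research*

The results give a precise sense in which centroids need less memory than SVMs on text streams. They also show that the cost comes from having only one pass. With two passes, one can sample documents in the first and count their words in the second, using polynomial memory.

Our bounds concern the worst case, and their constants depend on $\lambda$. At practical accuracies our table of frequent words would exceed a real vocabulary. We report no experiments.

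*1.4. Organization of this paper*

Section 2 defines the problem and Section 3 describes the system. Section 4 states the results. Section 5 reviews further related work, and Section 6 concludes. All proofs are in the appendix.

## 2. PROBLEM STATEMENT AND BACKGROUND

### 2.1. Text Representation and Classification

A document $d$ is a nonzero vector of term counts $z(d)\in\{0,\dots,M\}^{\mathcal W}$ with at most $L$ nonzero entries. We write $w\in d$ if $z(d)_w>0$. The stream is $(d_1,y_1),\dots,(d_n,y_n)$ with $y_t\in\{-1,0,1\}$, where $0$ means unlabelled. Let $S=\{t:y_t\ne0\}$, and write $\operatorname{avg}$ for the average over $t\in S$. Throughout, $\|\cdot\|$ is the Euclidean norm, and $x|_U$ is $x$ with the coordinates outside $U$ set to zero.

Let $f_w$ be the number of documents containing $w$, and let $g_w=\ln(n/f_w)$. Words with $f_w=0$ are ignored. Put $\nu(v)=v/\|v\|$ and $\nu(0)=0$. The TF-IDF vector of $d$ is $x(d)=\nu(z(d)\odot g)$, where $\odot$ is the coordinatewise product. We abbreviate $z_t=z(d_t)$ and $x_t=x(d_t)$.

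Given a convex loss $\ell:\mathbb R\to\mathbb R$ and $\lambda>0$, the *batch classifier* $\theta^*$ minimizes
$$P(\theta)=\frac\lambda2\|\theta\|^2+\operatorname{avg}\,\ell\big(y_t\langle\theta,x_t\rangle\big).\tag{1}$$
For example, take $\ell(\xi)=-\xi$ and $\lambda=1$, and set $y_t=1$ on the documents carrying some tag and $y_t=0$ elsewhere. Then $\theta^*$ is the centroid of that tag.

We write $\ell'$ for a fixed choice of subgradient, and $\mathcal B$ for the ball of radius $R=1+|\ell'(0)|/\lambda$ about the origin. The letters $c$ and $C$ denote positive constants that depend only on $\ell$ and $\lambda$.

### 2.2. The Data Stream Setting

The stream is fixed in advance and read once. The following guarantees must hold with probability at least $2/3$ at each given time $n$ at which $|S|\ge pn$.

- An **$\epsilon$-learner** outputs a sparse vector $\hat\theta$ with $\|\hat\theta-\theta^*\|\le\epsilon$.
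- An **$\epsilon$-predictor** receives a document $d$, and outputs the sign of $\langle\theta^*,x(d)\rangle$ whenever $|\langle\theta^*,x(d)\rangle|\ge\epsilon$.

Memory is counted in registers of $O(\log(n|\mathcal W|M))$ bits. Our algorithms draw uniform random integers and keep only integers between documents. They use real arithmetic when producing an output.

### 2.3. The Hidden Matching Problem

Let $4$ divide $N$. Alice holds $X\in\{0,1\}^N$. Bob holds $N/4$ disjoint pairs $e=\{i,j\}\subset\{1,\dots,N\}$ and a bit $h_e$ for each. They are promised that $X_i\oplus X_j\oplus h_e$ is the same bit $b$ for all pairs. Alice sends one message, and Bob must find $b$.

**Theorem 1** (Gavinsky et al., 2008, Theorem 2 with $\alpha=1/4$). *Any randomized protocol with error at most $1/3$ sends $\Omega(\sqrt N)$ bits.*

## 3. THE LEARNING SYSTEM

The system consists of a table of frequent words, $m$ independent probes, and a learning engine that runs when an output is requested. It also counts $n$ and $|S|$. Assume $L\ge4$. For a parameter $\delta\in(0,1/4]$, set
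$$B=L/p,\qquad \Lambda=(\ln B+2)/\delta,\qquad \tau=e^{-\Lambda}/2.$$

### 3.1. The Table

We feed the distinct words of each document to the algorithm of Misra and Gries (1982), with $\lceil4L/\tau^2\rceil$ slots. A word already present has its counter increased. A new word takes a free slot if there is one. Otherwise it is discarded, all counters decrease by one, and the slots that reach zero are freed.

Each slot has a second counter $\hat f_w$, never decreased, which counts the occurrences of $w$ since it last entered the table. Let $H$ be the set of words in the table with $\hat f_w\ge\tau n$. For $w\in H$ put $\hat g_w=\ln(n/\hat f_w)$.

### 3.2. The Probes

For $w\in d_t$, the *suffix count* $r_{t,w}$ is the number of documents among $d_t,\dots,d_n$ that contain $w$. A probe holds a uniformly random document $d_s$. For each $w\in d_s$ it also holds a *follower* $d_{t(w)}$, which is uniform among the later documents containing $w$, if there are any. Each stored document comes with its label and all its suffix counts.

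**Algorithm 1:** Updating a probe on the arrival of $(d_n,y_n)$.

1. With probability $1/n$, empty the probe, store $(d_n,y_n)$ as $(d_s,y_s)$ with all counters equal to $1$, and stop.
2. Increase every stored counter whose word occurs in $d_n$.
3. For each word $w$ in both $d_s$ and $d_n$, with probability $1/(r_{s,w}-1)$ replace the follower of $w$ by $(d_n,y_n)$, with all counters equal to $1$.

### 3.3. The Learning Engine

For $w\in d_t$, let $\hat g_{t,w}=\hat g_w$ if $w\in H$, and $\hat g_{t,w}=\ln(n/r_{t,w})$ otherwise. Put $v_t=z_t\odot g$ and $\hat v_t=z_t\odot\hat g_t$. For a fixed $\theta$, define
$$\Psi_t(v)=y_t\,\ell'\big(y_t\langle\theta,\nu(v)\rangle\big)\,\nu(v).$$
This vanishes for unlabelled documents. The first estimate of the gradient of the average loss is
$$V^{(1)}(\theta)=\frac n{|S|}\,\Psi_s(\hat v_s).$$

If $\ell$ is three times continuously differentiable, we correct this estimate using the followers. For $w\in d_t\setminus H$ let $A_{t,w}=z_{t,w}\,\frac{\partial\Psi_t}{\partial v_w}(\hat v_t)$, and define
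$$V^{(2)}(\theta)=V^{(1)}(\theta)-\frac n{|S|}\sum_{\substack{w\in d_s\setminus H\\ r_{s,w}\ge2}}(r_{s,w}-1)\ln\!\Big(\frac{r_{s,w}}{r_{s,w}-1}\Big)A_{t(w),w}.\tag{2}$$
Both estimates can be computed from the table and one probe. We use $V^{(2)}$ when it is defined and $V^{(1)}$ otherwise. Let $V_j$ be the estimate from the $j$-th probe.

**Algorithm 2:** The Learning Engine, with step size $\gamma$.

1. Set $\theta_1=0$.
2. For $j=1,\dots,m$, let $\theta_{j+1}$ be the projection of $\theta_j-\gamma(\lambda\theta_j+V_j(\theta_j))$ onto $\mathcal B$.
3. Output $\hat\theta=\theta_{m+1}|_H$.

### 3.4. The Prediction Rule

A document $d$ receives the sign of $\sum_{w\in H}\hat\theta_w\,z(d)_w\,\hat g_w$. Its norm is not needed.

### 3.5. Complexities

The table takes $O(L/\tau^2)$ registers and $O(L)$ amortized dictionary operations per document. A probe takes $O(L^2)$ registers and $O(L^2)$ operations per document. We will use $m=O(B^2\epsilon^{-2}\log(1/\epsilon))$ probes. Thus only the table is exponentially large. The amortized update time and the output time are polynomial in $B/\epsilon$.

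The summary does not depend on the labels, except that it stores them. In a multi-label problem it therefore serves every tag carried by at least $pn$ documents, provided that we store tag sets and count each tag.

### 3.6. Beyond TF-IDF

Suppose now that all documents are labelled, and that at output time the two classes have fixed positive rational proportions $\pi_+$ and $\pi_-$. Let $f_w^\pm$ be the document frequencies of $w$ in the two classes. Then $\alpha_w=(f_w^+,f_w^-)/n$ lies in $D=([0,\pi_+]\times[0,\pi_-])\setminus\{0\}$.

A *weighting scheme* is a function $G:D\to(0,\infty)$, and it replaces $g_w$ by $G(\alpha_w)$. Write $\bar G=G/(1+G)$, and let $|\cdot|$ be the $\ell_1$ norm on $\mathbb R^2$.

- $G$ is **regular** if $\bar G$ is uniformly continuous with respect to the relative distance $|\alpha-\alpha'|/(|\alpha|+|\alpha'|)$.
- $G$ is **flat** if, for every $K>1$,
$$\sup\big\{|\bar G(\alpha)-\bar G(\alpha')|:\ |\alpha|,|\alpha'|\in[t,Kt]\big\}\to0\quad\text{as }t\to0.$$

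Flatness says that, on the compressed scale $\bar G$, the weight of a very rare word depends only on the order of magnitude of its frequency. In particular, it does not depend on how the word is divided between the classes.

## 4. THEORETICAL ANALYSIS

### 4.1. Accuracy of the Estimates

The table gives relative accuracy even for words whose IDF is close to zero.

**Lemma 1.** *Let $0<\tau<1/2$. If $w\notin H$, then $f_w\le2\tau n$. If $w\in H$, then $\hat f_w\le f_w\le(1+\tau)\hat f_w$ and $g_w\le\hat g_w\le(1+\tau)g_w$.*

Suffix counts are rarely much smaller than the full counts.

**Lemma 2.** *Let $E_t=\max_{w\in d_t}\ln(f_w/r_{t,w})$. For uniform $t\in S$ and $u\ge0$, we have $\Pr(E_t\ge u)\le Be^{-u}$. Consequently $(\operatorname{avg}E_t^2)^{1/2}\le\ln B+2$.*

The next result is the main step of the upper bound. Its last part shows that the followers cancel the first-order error.

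**Proposition 1.** *For every $\theta\in\mathcal B$, the estimates have norm at most $CB$, and the following hold.*

1. *For any convex $\ell$, the vector $\lambda\theta+\mathbb EV^{(1)}(\theta)$ is a subgradient at $\theta$ of a fixed convex function $\hat P$ with $|\hat P-P|\le C\delta$ on $\mathcal B$.*
2. *If $\ell'$ is locally Lipschitz, then $\|\lambda\theta+\mathbb EV^{(1)}(\theta)-\nabla P(\theta)\|\le C\delta$.*
3. *If $\ell\in C^3$, then $\|\lambda\theta+\mathbb EV^{(2)}(\theta)-\nabla P(\theta)\|\le C\delta^2$.*

### 4.2. The Memory Needed for TF-IDF

**Theorem 2.** *Fix a convex loss $\ell$ and $\lambda>0$. Let $\kappa=1/2$ if $\ell\in C^3$, let $\kappa=1$ if $\ell\notin C^3$ but $\ell'$ is locally Lipschitz, and let $\kappa=2$ otherwise. For all $L\ge4$, $p\in(0,1]$ and $\epsilon\in(0,1/2)$, the system of Section 3 with suitable parameters is an $\epsilon$-learner and an $\epsilon$-predictor. It uses at most $(L/p)^{C\epsilon^{-\kappa}}$ registers.*

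All three exponents are optimal.

**Theorem 3.** *Assume one of the following.*

- *$\ell$ is convex and $C^3$ with $\ell'(0)<0$, $\lambda>0$, and $\kappa=1/2$.*
- *$\ell$ is the squared hinge, $0<\lambda\le1/200$, and $\kappa=1$.*
- *$\ell$ is the hinge, $0<\lambda\le1/200$, and $\kappa=2$.*

*For all $\epsilon\le\epsilon_0(\ell,\lambda)$, $L\ge4$ and $p\in(0,1]$, every $\epsilon$-learner and every $\epsilon$-predictor uses at least $(L/p)^{c\epsilon^{-\kappa}}$ bits. This already holds on streams whose length and vocabulary are at most $(L/p)^{C\epsilon^{-\kappa}}$, with term counts at most $\epsilon^{-5}\ln(L/p)$.*

On these streams a register has $O(\epsilon^{-\kappa}\log B)$ bits, so a bound of the same form holds for registers. Repeating every document equally often leaves $\theta^*$ unchanged. Hence the bound in bits also holds on arbitrarily long streams.

### 4.3. The Memory Needed for Other Weighting Schemes

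**Theorem 4.** *In the setting of Section 3.6, let $G$ be regular, let $\ell$ be convex, and let $\lambda>0$.*

1. *If $G$ is flat, then for all $\epsilon,L,M$ there are an $\epsilon$-learner and an $\epsilon$-predictor whose number of registers is independent of $n$ and $|\mathcal W|$.*
2. *If $G$ is not flat and $\ell$ is differentiable at $0$ with $\ell'(0)<0$, then for some $\epsilon>0$ both tasks need $\Omega(\sqrt n)$ bits for infinitely many $n$. This holds even with $L=3$ and $M=1$.*

The class-density scheme of Ren and Sohrab (2013), taken with the smoothed factor $1+\mathrm{IDF}$, is
$$G(\alpha)=\Big(1+\ln\frac1{|\alpha|}\Big)\Big(1+\ln\frac2{\alpha_+/\pi_++\alpha_-/\pi_-}\Big).$$
It is regular, and it is flat because $G\to\infty$ at the origin. So it admits constant memory, as Ñanculef et al. (2016) expected. Any scheme that is positive and continuous on the closed rectangle is also regular and flat. One plus the information gain is an example.

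The proof of part 2 also applies to two common schemes that are defined through raw counts.

**Corollary 1.** *The conclusion of Theorem 4(2) holds, for the same losses, for the relevance frequency $\log_2(2+f^+_w/\max(1,f^-_w))$ of Lan et al. (2009). It also holds for the odds ratio with $1/2$ added to each cell.*

## 5. ADDITIONAL RELATED WORK

*Sampling and Counting.* Reservoir sampling is described by Vitter (1985). Suffix counts and the telescoping argument are due to Alon et al. (1999). Chakrabarti et al. (2007) combined them with a Misra–Gries table to estimate entropy. Sampling an item and then a later neighbour is the technique of Pavan et al. (2013) for counting triangles. Our addition is the correction (2). It removes the first-order error from a nonlinear function of all the frequencies in a document.

*Lower Bounds.* Verbin and Yu (2011) developed hidden matching problems as a tool for streaming lower bounds. Encoding each bit by two complementary items is standard in such reductions; see Li and Woodruff (2016). Braverman and Ostrovsky (2010) and Braverman et al. (2016) prove zero-one laws for sums of a function of individual frequencies. In Theorem 4, normalization couples the frequencies of different words, and this coupling is the source of the hardness.

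*Classifiers in Small Memory.* Tai et al. (2018) sketch linear classifiers, Dagan et al. (2019) prove space lower bounds for linear prediction, and Alishahi et al. (2026) give dimension-free sampling bounds. In these works the feature vector of an example does not depend on the rest of the stream.

*Changing Representations.* Sarmento and Brazdil (2018) maintain TF-IDF incrementally by storing the document-word graph. Liang et al. (2020) sketch entrywise transformations of a streamed matrix. Moretti et al. (2025) reduce dimension when coordinate weights are revealed later. To our knowledge, no earlier work gives a bound of the kind in Theorem 2 or Theorem 3.

## 6. CONCLUSIONS

*Contributions.* For fixed regularization, document size and labelled fraction, a batch TF-IDF classifier can be followed in one pass with a constant number of registers. Under the hypotheses of Theorem 3, the logarithm of this number has order $\epsilon^{-1/2}$, $\epsilon^{-1}$ or $\epsilon^{-2}$, according to the loss. For regular class-based weights on bounded documents, flatness decides whether constant memory is possible.

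*Practical Implications and Future Work.* We have not determined the constants in the exponents, or their behaviour as $\lambda\to0$. The dichotomy does not cover discontinuous schemes such as inverse category frequency, or schemes that vanish on frequent words. It would also be useful to find conditions on drift under which polynomial memory suffices.

## APPENDIX (PROOFS)

We first record three standard facts.

**Lemma 3.** *Let $P$ have the form (1), with arbitrary vectors $x_t$ of norm at most $1$, and let $\theta^*$ be its minimizer.*

(a) *We have $\theta^*\in\mathcal B$. If two such objectives differ by at most $\eta$ on $\mathcal B$, their minimizers are within distance $2\sqrt{\eta/\lambda}$.*

(b) *Suppose each word of a set $U$ is in the support of at most $\mu|S|$ labelled vectors. Then $\operatorname{avg}|\langle\theta,x_t|_U\rangle|\le\sqrt\mu\,\|\theta\|$ for all $\theta$, and $\|\theta^*|_U\|\le C\sqrt\mu$.*

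(c) *Let $V_1,\dots,V_m$ be independent copies of $V$. Suppose that for all $\theta\in\mathcal B$ we have $\|\lambda\theta+V(\theta)\|\le\Gamma$ and*
$$\langle\lambda\theta+\mathbb EV(\theta),\theta-\theta^*\rangle\ge\tfrac\lambda2\|\theta-\theta^*\|^2-\eta.\tag{3}$$
*If $\gamma\le1/\lambda$, the iterates of Algorithm 2 satisfy*
$$\mathbb E\|\theta_{m+1}-\theta^*\|^2\le R^2e^{-\gamma\lambda m}+(2\eta+\gamma\Gamma^2)/\lambda.$$

*Proof.* (Lemma 3). Let $\xi_t=y_t\langle\theta^*,x_t\rangle$. Optimality gives $\lambda\theta^*=-\operatorname{avg}\sigma_ty_tx_t$ for some subgradients $\sigma_t$ of $\ell$ at $\xi_t$. Convexity gives $\sigma_t\xi_t\ge\ell'(0)\xi_t$. Hence $\lambda\|\theta^*\|^2\le|\ell'(0)|\,\|\theta^*\|$, so $\theta^*\in\mathcal B$ and $|\sigma_t|\le C$. The rest of (a) follows from $P(\theta)-P(\theta^*)\ge\frac\lambda2\|\theta-\theta^*\|^2$.

For (b), the Cauchy–Schwarz inequality gives
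$$\operatorname{avg}\langle\theta,x_t|_U\rangle^2\le\operatorname{avg}\sum_{w\in U\cap\operatorname{supp}x_t}\theta_w^2\le\mu\|\theta\|^2.$$
For the second claim, take the inner product of the optimality condition with $\theta^*|_U$ and apply this bound.

For (c), let $e_j=\mathbb E\|\theta_j-\theta^*\|^2$. Projection does not increase distances, so $e_{j+1}\le(1-\gamma\lambda)e_j+2\gamma\eta+\gamma^2\Gamma^2$. Iterating gives the claim. □

*Proof.* (Lemma 1). Let $k\ge4L/\tau^2$ be the number of slots. Each round of decrements destroys $k+1$ occurrences, at most one of each word. So a word absent from the table after $T$ occurrences have been read has appeared at most $T/(k+1)$ times. In particular, a word absent at the end has $f_w\le\tau^2n/4$.

Suppose that $w$ is present and last entered during document $t+1$. Let $e=f_w-\hat f_w$ be its frequency in the first $t$ documents. If $t=0$ then $e=0$, and otherwise $e\le(t+1)L/(k+1)$. In both cases $e\le\tau^2t/2$. This proves all the claims about $f_w$.

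Moreover $n-f_w\ge t-e\ge t/2$, so $g_w\ge1-f_w/n\ge t/(2n)$. For $w\in H$ we conclude that
$$0\le\hat g_w-g_w\le\frac e{\hat f_w}\le\frac{\tau t}{2n}\le\tau g_w.\qquad\square$$

*Proof.* (Lemma 2). The suffix counts of $w$ take each value $1,\dots,f_w$ once. At most $f_we^{-u}$ of them are at most $f_we^{-u}$. So at most $\sum_wf_we^{-u}\le nLe^{-u}$ documents have $E_t\ge u$. Dividing by $|S|\ge pn$ gives the tail bound. Thus $E_t$ is stochastically dominated by $\ln B$ plus a standard exponential variable, whose $L^2$ norm is $\sqrt2$. □

*Proof.* (Proposition 1). Since $e^{-1/\delta}\le\delta^2$, our parameters satisfy
$$2\tau/p\le e^{-2/\delta}\le\delta^4.\tag{4}$$
By Lemma 1, every word outside $H$ has $g_w\ge\Lambda$. Put $\Delta_t=\tau+E_t/\Lambda$. Lemmas 1 and 2 give, with the first inequalities taken coordinatewise,
$$0\le v_t\le\hat v_t\le(1+\Delta_t)v_t,\qquad\operatorname{avg}\Delta_t^2\le4\delta^2.\tag{5}$$
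If $v_t=0$, then $\hat v_t=0$ and all words of $d_t$ lie in $H$. Such a document causes no error, so we assume $v_t\neq0$ below.

*Parts 1 and 2.* Let $\hat x_t=\nu(\hat v_t)$. By (5), $\|\hat x_t-x_t\|\le2\Delta_t$, which has average at most $4\delta$. Let $\hat P$ be (1) with $\hat x_t$ in place of $x_t$. Since $s$ is uniform, $\mathbb EV^{(1)}=\operatorname{avg}\Psi_t(\hat v_t)$. Hence $\lambda\theta+\mathbb EV^{(1)}$ is a subgradient of $\hat P$.

Part 1 follows because $\ell$ is Lipschitz on $[-R,R]$. Under the hypothesis of part 2, the map $x\mapsto\ell'(y\langle\theta,x\rangle)x$ is $C$-Lipschitz on the unit ball, which gives part 2. Also $\|V^{(1)}\|\le C/p$.

*Part 3.* The first two derivatives of $x\mapsto\ell'(y\langle\theta,x\rangle)x$ are bounded by $C$ on the unit ball. The first two derivatives of $\nu$ have norms $O(1/\|v\|)$ and $O(1/\|v\|^2)$. These bounds do not depend on the dimension, so
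$$\|D\Psi_t(v)\|\le C/\|v\|,\qquad\|D^2\Psi_t(v)\|\le C/\|v\|^2.$$
For $w\in d_t\setminus H$ we have $\|\hat v_t\|\ge z_{t,w}\Lambda$, and hence $\|A_{t,w}\|\le C$. Since $(r-1)\ln\frac r{r-1}\le1$, it follows that $\|V^{(2)}\|\le CL/p$.

By (5), every point of the segment from $v_t$ to $\hat v_t$ has norm at least $\|v_t\|$. Taylor's theorem therefore gives
$$\big\|\Psi_t(v_t)-\Psi_t(\hat v_t)-D\Psi_t(\hat v_t)(v_t-\hat v_t)\big\|\le C\Delta_t^2.$$
By Lemma 1, the coordinates in $H$ contribute at most $C\tau$ to the linear term. Thus
$$\Big\|\Psi_t(v_t)-\Psi_t(\hat v_t)+\sum_{w\in d_t\setminus H}A_{t,w}\ln\frac{f_w}{r_{t,w}}\Big\|\le C(\Delta_t^2+\tau).\tag{6}$$

The earlier documents containing $w$ have suffix counts $r_{t,w}+1,\dots,f_w$. Therefore
$$\ln\frac{f_w}{r_{t,w}}=\sum_{s<t:\ w\in d_s}\ln\frac{r_{s,w}}{r_{s,w}-1}.\tag{7}$$
Given $s$, the follower of $w$ is each of the $r_{s,w}-1$ later documents containing $w$ with equal probability. The set $H$ is not random. So the term subtracted in (2) has expectation
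$$\frac1{|S|}\sum_s\sum_{w\in d_s\setminus H}\ \sum_{t>s:\ w\in d_t}A_{t,w}\ln\frac{r_{s,w}}{r_{s,w}-1}=\operatorname{avg}\sum_{w\in d_t\setminus H}A_{t,w}\ln\frac{f_w}{r_{t,w}}.$$
Here we exchanged the sums, applied (7), and used $A_{t,w}=0$ for $t\notin S$. Finally $\nabla P(\theta)=\lambda\theta+\operatorname{avg}\Psi_t(v_t)$. Averaging (6) and using (4) and (5) proves part 3. □

*Proof.* (Theorem 2). We verify (3) with $\eta=C\delta^{2/\kappa}$. For $\kappa=2$, part 1 of Proposition 1 shows that the left side of (3) is at least
$$\hat P(\theta)-\hat P(\theta^*)\ge P(\theta)-P(\theta^*)-C\delta\ge\tfrac\lambda2\|\theta-\theta^*\|^2-C\delta.$$
In the other two cases, the gradient has bias at most $C\delta^{1/\kappa}$. By strong convexity the left side of (3) is at least
$$\lambda\|\theta-\theta^*\|^2-C\delta^{1/\kappa}\|\theta-\theta^*\|\ge\tfrac\lambda2\|\theta-\theta^*\|^2-C\delta^{2/\kappa}.$$

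Take $\delta=c\epsilon^\kappa$, $\gamma=c\epsilon^2/B^2$ and $m=\lceil C\gamma^{-1}\ln(1/\epsilon)\rceil$, with $c$ small and $C$ large. Lemma 3(c) and Markov's inequality give $\|\theta_{m+1}-\theta^*\|\le\epsilon/4$ with probability at least $2/3$.

By Lemma 1, Lemma 3(b) and (4), the part of $\theta^*$ outside $H$ has norm at most $C\delta^2\le\epsilon/4$. Hence $\|\hat\theta-\theta^*\|\le\epsilon/2$.

For a document $d$ with $x(d)\ne0$, Lemma 1 gives
$$\bigg|\frac{\sum_{w\in H}\hat\theta_wz(d)_w\hat g_w}{\|z(d)\odot g\|}-\langle\theta^*,x(d)\rangle\bigg|\le\tau R+\frac\epsilon2<\epsilon.$$
So every decision of margin $\epsilon$ is reproduced. The number of registers is $O(L(e^2B)^{2/\delta}+mL^2)\le B^{C\epsilon^{-\kappa}}$. □

*Proof.* (Theorem 3). We reduce from the hidden matching problem. Alice and Bob each produce a part of the stream, and Alice's message is the memory state between the two parts. We will arrange that one coordinate of $\theta^*$ has sign $(-1)^b$ and magnitude at least $2\epsilon$.

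*Step 1: the stream.* Let $\delta\le1/4$ and a large integer $J$ be parameters. Let $N$ be a multiple of $4$ in $[B^{1/\delta},2B^{1/\delta}]$, and set $n=\lfloor8N/p\rfloor$ and $Q=\lfloor B\rfloor$. The vocabulary contains:

- *rare words* $[i,\beta]$ for $i\le N$ and $\beta\in\{0,1\}$;
- four *anchors* $\mathsf u_+,\mathsf u_-,\mathsf q_0,\mathsf q_1$;
- *private words*, each of which occurs in one document.

Alice divides the $N$ words $[i,X_i]$ among $\lceil N/L\rceil$ documents, with counts $1$, and sends each document $Q$ times. These are at most $2N/p\le n-4N$ documents. She pads her part to exactly $n-4N$ documents, each added document being a single private word. She labels $4N$ of her documents $+1$ and leaves the others unlabelled.

Bob uses an angle $\psi\in(0,\pi/2]$ and a number $\rho\in[0,1/4]$, chosen in Step 4. With $\mathbf e_w$ the coordinate vector of $w$, define the unit vectors
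$$\omega_{+,\sigma}=\cos\psi\,\mathbf e_{\mathsf u_+}+\sin\psi\,\mathbf e_{\mathsf q_\sigma},\qquad\omega_{-,\sigma}=\cos\psi\,\mathbf e_{\mathsf u_-}+\sin\psi\,\mathbf e_{\mathsf q_{1-\sigma}}.$$
For each pair $e=\{i,j\}$ and each label $y$, he sends eight documents with label $y$.

- There are four *test documents*, one for each $(\beta,\beta')\in\{0,1\}^2$. Such a document contains $[i,\beta]$ and $[j,\beta']$ with count $J$. With $\sigma=\beta\oplus\beta'\oplus h_e$, it contains each anchor $w$ with count $\lceil J\ln(n/4)\,(\omega_{y,\sigma})_w/g_w\rceil$.
- There are four *calibration documents*. Each contains a private word with count $J$, and $\mathsf u_y$ with count $\lceil J\rho\ln n/(\sqrt{1-\rho^2}\,g_{\mathsf u_y})\rceil$.

An anchor whose coefficient is zero is omitted. The document frequencies of the anchors depend neither on $X$ nor on the sizes of the nonzero counts, so Bob knows their weights. Each anchor occurs in at most $2N\le n/4$ documents, so its weight, if it occurs, lies in $[1,\ln n]$. All counts are therefore at most $J\ln n+1$.

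Bob sends $4N$ documents, each with at most four distinct words. Thus the stream has length $n$, and $|S|=8N\ge pn$.

*Step 2: the vectors.* A rare word used by Bob has frequency $Q+4$ if Alice sent it, and $4$ otherwise. Its weight is accordingly $g_{\rm hi}=\ln(n/(Q+4))$ or $g_{\rm lo}=\ln(n/4)$. Put $\zeta=1-(g_{\rm hi}/g_{\rm lo})^2$. We have $1+Q/4\ge(B+3)/4\ge B^{1/4}$ and $n/4\le B^{1+1/\delta}$. Hence
$$1\ge\zeta\ge\frac{\ln(1+Q/4)}{\ln(n/4)}\ge\frac\delta8.$$

Let $k\in\{0,1,2\}$ be the number of Alice's words in a test document. Up to a rounding error of norm $O(1/J)$, the anchor part of its normalized vector is
$$a_k\,\omega_{y,\sigma},\qquad a_k=(3-k\zeta)^{-1/2}.$$
Up to the same error, the anchor part of a calibration document is $\rho\,\mathbf e_{\mathsf u_y}$.

Now $k$ is even exactly when $\beta\oplus\beta'=X_i\oplus X_j$, that is, when $\sigma=b$. So among the four test documents for a given pair and label, the two with $\sigma=b$ have $k=0$ and $k=2$. The other two have $k=1$.

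*Step 3: reduction to two variables.* Let $P_0$ be the objective in which every vector is replaced by this ideal anchor part, and Alice's vectors by zero. Let $\theta^\circ$ be its minimizer. Every word other than an anchor occurs in at most $Q+4\le4^{-1/\delta}|S|$ documents. By Lemma 3(b), $|P-P_0|\le C(J^{-1}+2^{-1/\delta})$ on $\mathcal B$. By Lemma 3(a),
$$\|\theta^*-\theta^\circ\|\le C\,(J^{-1}+2^{-1/\delta})^{1/2}.\tag{8}$$

The vector $\theta^\circ$ is supported on the anchors. The function $P_0$ is invariant under the substitution $\theta_{\mathsf u_+}\leftrightarrow-\theta_{\mathsf u_-}$, $\theta_{\mathsf q_0}\leftrightarrow-\theta_{\mathsf q_1}$. Since the minimizer is unique, we can write
$$\theta^\circ_{\mathsf u_\pm}=\pm u,\qquad\theta^\circ_{\mathsf q_b}=\varphi,\qquad\theta^\circ_{\mathsf q_{1-b}}=-\varphi.$$
Put $\xi_\pm=u\cos\psi\pm\varphi\sin\psi$. There are $N/4$ pairs, two labels and $8N$ labelled documents, so $(u,\varphi)$ minimizes
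$$F(u,\varphi)=\lambda(u^2+\varphi^2)+\tfrac1{16}\big[\ell(a_0\xi_+)+\ell(a_2\xi_+)+2\ell(a_1\xi_-)+4\ell(\rho u)\big].$$

*Step 4: the three losses.* We choose $\psi$ and $\rho$, as functions of $\zeta$ and $\lambda$ only, so that
$$\varphi\ge c\,\delta^{1/\kappa}.\tag{9}$$
Let $\chi=1-a_0/a_1=1-\sqrt{1-\zeta/3}$. Then $\zeta/6\le\chi<1$.

*Smooth loss.* Take $\psi=\pi/2$ and $\rho=0$. Then $u=0$, and
$$\partial_\varphi F(0,0)=\tfrac1{16}\,\ell'(0)\,(a_0+a_2-2a_1).$$
The second derivative of $t\mapsto(3-t)^{-1/2}$ is at least $1/25$ on $[0,2]$, so $a_0+a_2-2a_1\ge\zeta^2/25$. Since $\partial_\varphi^2F\le C$ for $0\le\varphi\le1$, the minimizer has $\varphi\ge c\zeta^2$.

*Squared hinge.* Take $\psi=\pi/4$ and write $\bar a_k=a_k/\sqrt2$. Note that $1/\sqrt6=\bar a_0\le\bar a_1\le1/2$. Consider the point
$$\varphi=\frac{\bar a_0\chi}{16\lambda+2\bar a_0^2},\qquad u=\varphi+\frac1{\bar a_1}.$$
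At this point $a_1\xi_-=1$ and $a_2\xi_+\ge1$, so these two terms have zero derivative. Also
$$1-a_0\xi_+=\chi-2\bar a_0\varphi=16\lambda\varphi/\bar a_0>0.$$
It follows that $\partial_\varphi F=0$. If $\rho u\le1$, it also follows that
$$\partial_uF=\frac{2\lambda}{\bar a_1}-\frac12\,\rho(1-\rho u).$$

As $\rho$ runs over $[0,1/(2u)]$, the product $\rho(1-\rho u)$ covers $[0,1/(4u)]$. We have $2\le u\le\frac32\sqrt6$ and $\lambda\le1/200$, so $4\lambda/\bar a_1\le1/(4u)$. Hence some $\rho\le1/(2u)\le1/4$ makes $\partial_uF=0$. With this $\rho$ our point is the minimizer, and $\varphi\ge c\zeta$.

*Hinge.* Take $\rho=0$, and choose $\psi\in(0,\pi/4)$ with $\cos2\psi=a_0/a_1$. At the point $(u,\varphi)=(\cos\psi,\sin\psi)/a_0$ we have
$$a_0\xi_+=1,\qquad a_1\xi_-=1,\qquad a_2\xi_+\ge1.$$
Choose the subgradient $-96\lambda\in[-1,0]$ for the term $\ell(a_0\xi_+)$, and $0$ for the other two test terms. The calibration term is constant. The resulting subgradient of $F$ is
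$$(2\lambda/a_0-6\lambda a_0)(\cos\psi,\sin\psi),$$
which vanishes because $a_0^2=1/3$. So this point is the minimizer. Since $2\sin^2\psi=\chi$, it has $\varphi=\sqrt{3\chi/2}\ge c\sqrt\zeta$.

This proves (9) in all three cases.

*Step 5: conclusion.* Choose $\delta=C\epsilon^\kappa$ so that $\varphi\ge3\epsilon$. Choose $J=\lceil C'\epsilon^{-2}\rceil$ so that the right side of (8) is at most $\epsilon$ for small $\epsilon$. Then $(-1)^b\theta^*_{\mathsf q_0}\ge2\epsilon$.

Bob recovers $b$ from the $\mathsf q_0$ coordinate of an $\epsilon$-learner. He also recovers it by giving an $\epsilon$-predictor the one-word document $\mathsf q_0$. By Theorem 1, the memory is $\Omega(\sqrt N)\ge B^{c\epsilon^{-\kappa}}$ bits. The stream length and vocabulary are $O(n)\le B^{C\epsilon^{-\kappa}}$. The counts are $O(\epsilon^{-2-\kappa}\ln B)$, which is at most $\epsilon^{-5}\ln B$ for small $\epsilon$. □

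*Proof.* (Theorem 4, part 1). Fix a small $\eta>0$. Run a table with threshold $\tau_1=\eta^2$, and let $H_1$ be its set of frequent words. Regularity makes $G$ continuous. So on $H_1$ the weights lie in a compact subinterval of $(0,\infty)$ determined by $\eta$.

For $u\in H_1\cap d_t$, regard the coordinate
$$x_{t,u}=\frac{z_{t,u}\,G(\alpha_u)}{\big(\sum_wz_{t,w}^2\,G(\alpha_w)^2\big)^{1/2}}$$
as a function of the at most $L$ numbers $\bar G(\alpha_w)$. Let $\bar G(\alpha_u)$ range over a slightly enlarged compact subinterval of $(0,1)$, and let the others range over $[0,1]$. The function extends continuously to this compact set, taking the value $0$ when some weight is infinite. Up to renaming words, there are finitely many count vectors. Hence there is $\eta'>0$ such that errors of at most $\eta'$ in the values $\bar G(\alpha_w)$ have two effects:

- they change $x_t|_{H_1}$ by at most $\eta$ in norm;
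- they change each weight in $H_1$ by a factor within $1\pm\eta$.

Let $K=L/\eta$. By flatness and regularity, there is $\tau_2<\tau_1/2$ such that $|\bar G(\alpha)-\bar G(\alpha')|\le\eta'$ in each of two cases:

- $|\alpha|/K\le|\alpha'|\le|\alpha|\le2\tau_2$;
- the relative distance between $\alpha$ and $\alpha'$ is at most $\tau_2$.

Run a second table with threshold $\tau_2$, and let $H_2$ be its set of frequent words. Lemma 1 gives $H_1\subseteq H_2$. In this table and in the probes, keep the counts separately for the two classes. Estimate $\alpha_w$ from the table if $w\in H_2$, and from the suffix counts otherwise.

By Lemma 1, the table estimates fall under the second case. By Lemmas 1 and 2, for all but a fraction $L/K=\eta$ of the documents, all suffix estimates fall under the first case. Let $\hat x_t$ be the estimated normalized vector, restricted to $H_1$. Then
$$\operatorname{avg}\big\|\hat x_t-x_t|_{H_1}\big\|\le3\eta.$$
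Lemma 3(b) bounds the contribution of the words outside $H_1$ by $C\sqrt{2\tau_1}$. So the objective built from the vectors $\hat x_t$ is within $C\eta$ of $P$ on $\mathcal B$.

Now run Algorithm 2 with $V=y_s\ell'(y_s\langle\theta,\hat x_s\rangle)\hat x_s$. As in the case $\kappa=2$ of Theorem 2, condition (3) holds with error $C\eta$. For $\eta=c\epsilon^2$ and suitable $\gamma$ and $m$, the output is within $\epsilon/2$ of $\theta^*$ with probability at least $2/3$. It is supported on $H_1$, where the weights have relative error at most $\eta$. The prediction argument of Theorem 2 therefore applies as well. No parameter depends on $n$ or $|\mathcal W|$. □

*Proof.* (Theorem 4, part 2). Since $G$ is not flat, there are $K>1$, $\eta>0$, a sequence $t_j\to0$, and points $\alpha_j,\alpha'_j$ with norms in $[t_j,Kt_j]$ such that
$$|\bar G(\alpha_j)-\bar G(\alpha'_j)|\ge3\eta.$$
Fix a large $J$. For large $j$, choose $n_j\in[J/t_j,2J/t_j]$ with $\pi_\pm n_j$ integers. Put
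$$A_j=\lceil n_j\alpha_j\rceil+(2,2),\qquad A'_j=\lceil n_j\alpha'_j\rceil+(2,2).$$
These integer vectors are bounded. The points $A_j/n_j$ and $A'_j/n_j$ are within relative distance $6/J$ of $\alpha_j$ and $\alpha'_j$. By regularity, for $J$ large their $\bar G$ values still differ by at least $\eta$.

Pass to a subsequence on which $A_j=A$ and $A'_j=A'$ are constant and the two weights converge. Their limits $G_A$ and $G_{A'}$ are distinct points of $[0,\infty]$.

Let $n=n_j$ and $\mu=\min(\pi_+,\pi_-)/(|A|+|A'|)$. Let $N$ be the largest multiple of $4$ not exceeding $\mu n$. Using one-word documents, Alice gives $[i,X_i]$ the class counts $A'-(2,2)$, and gives $[i,1-X_i]$ the class counts $A-(2,2)$.

Bob sends the test documents of the proof of Theorem 3 for $\psi=\pi/2$, with all nonzero counts equal to $1$. He sends no calibration documents. He then pads the classes to sizes $\pi_\pm n$ with one-word private documents. The choice of $\mu$ leaves room for this.

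Each rare word used by Bob gains two documents in each class, so its final counts are $A'$ or $A$. Each of $\mathsf q_0,\mathsf q_1$ occurs in $N/2$ documents of each class. Its weight therefore converges to some $G_0\in(0,\infty)$. The anchor coordinate of a test document with $k$ words of the form $[i,X_i]$ converges to
$$a_k=G_0\big(G_0^2+(2-k)G_A^2+kG_{A'}^2\big)^{-1/2},$$
with the convention $0\cdot\infty=0$.

We claim that $a_0+a_2>2a_1$. If both limits are finite, this is strict convexity in $k$. If one is infinite, then $a_1=0$, while one of $a_0,a_2$ is positive.

All words other than the anchors have bounded frequency. As in Step 3 above, Lemma 3 shows that $(-1)^b\theta^*_{\mathsf q_0}$ converges, uniformly over the inputs, to the minimizer $\varphi_*$ of
$$\lambda\varphi^2+\tfrac\mu2\big[\ell(a_0\varphi)+\ell(a_2\varphi)+2\ell(-a_1\varphi)\big].$$
The derivative at zero is $\frac\mu2\ell'(0)(a_0+a_2-2a_1)<0$, so $\varphi_*>0$. Take $\epsilon=\varphi_*/3$. For large $j$, either task reveals $b$. Theorem 1 then gives $\Omega(\sqrt N)=\Omega(\sqrt n)$ bits. □

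*Proof.* (Corollary 1). Once $A$ and $A'$ were fixed, the preceding proof used only three facts. All weights are finite, the limits $G_A$ and $G_{A'}$ are distinct, and the anchor weight has a limit in $(0,\infty)$. Take $A=(2,2)$ and $A'=(4,2)$.

For the relevance frequency, $G_A=\log_23$, $G_{A'}=2$ and $G_0=\log_23$. The smoothed odds ratio is
$$\frac{(f_w^++\frac12)(\pi_-n-f_w^-+\frac12)}{(f_w^-+\frac12)(\pi_+n-f_w^++\frac12)}.$$
For it, $G_A=\pi_-/\pi_+$, $G_{A'}=\frac95G_A$ and $G_0=(\pi_--\mu/2)/(\pi_+-\mu/2)$. □
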